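# The Streaming Cost of Temporal PageRank: Nearly Tight Bounds on Passes Times Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal PageRank, introduced by Rozenshtein and Gionis, ranks the nodes of a temporal network by means of time-respecting walks. Its definition normalizes the weight of each walk among all walks with the same start and length. The one-pass, linear-memory algorithm proposed with the measure omits this normalization. We show that no algorithm can restore it at a comparable cost.

Fix the damping and transition parameters $\alpha,\beta\in(0,1)$. Suppose that $m$ interactions on $n$ nodes are read in chronological order, and that the scores, which sum to $\Theta(n)$, are wanted with $\ell_1$ error $\varepsilon n$. For sufficiently large $n$ and $m/n$ and sufficiently small $\varepsilon$, the least possible product of passes and memory is
$$\min\{\,n/\varepsilon,\ \sqrt{nm},\ n^2\,\},$$
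up to factors polylogarithmic in $m/\varepsilon$. In particular, for $m=n^3$ and $\varepsilon=1/n$, near-linear memory requires nearly $n$ passes. A single pass needs $\Omega(\min\{\sqrt{nm},n^2\})$ bits even for a small constant $\varepsilon$. In contrast, near-linear memory and two passes suffice if the first pass runs backward in time.

**Keywords:** PageRank · Temporal networks · Data streams · Lower bounds

## 1 Introduction

PageRank is well suited to graphs that do not fit in memory. With a fixed damping parameter, power iteration reaches error $\varepsilon$ after $O(\log(1/\varepsilon))$ scans of the edges, and stores only a few numbers per node.

Rozenshtein and Gionis [18] extended PageRank to sequences of time-stamped interactions. They replace ordinary walks by time-respecting walks, and discount a walk by a factor $\beta$ whenever it lets an outgoing interaction go by. They then divide the weight of each walk by the total weight of the walks with the same start and length. They also give an update rule that uses one pass and $O(n)$ numbers, and their Proposition 1 states that this rule computes the measure.

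The rule and the definition do not agree. Consider the interactions
$$(a,b),\ (b,c),\ (a',b'),\ (b',c'),\ (b,f),$$
in this order. The rule gives $c$ and $c'$ the same score, since the last interaction touches neither. Under the definition, the last interaction creates a second walk of length two from $a$. The share of the walk ending at $c$ drops from $1$ to $1/(1+\beta)$, and $c$ ranks below $c'$. The normalization thus depends on what happens after a walk has ended.

In this paper we determine what this dependence costs. Fix $\alpha,\beta\in(0,1)$, let $n$ and $m/n$ be sufficiently large and $\varepsilon$ sufficiently small, and put
$$\Lambda=\min\{n/\varepsilon,\ \sqrt{nm},\ n^2\}.$$
Our main result is that any randomized algorithm that attains $\ell_1$ error $\varepsilon n$ with $p$ chronological passes and $S$ bits has $pS=\Omega(\Lambda)$ (Proposition 4). The proof uses only walks of length three. We match the bound, up to polylogarithmic factors, with an algorithm that makes polylogarithmically many passes (Proposition 2). Its dependence on the error is $1/\varepsilon$, whereas storing independent sample walks would cost $1/\varepsilon^2$.

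We also locate the source of the difficulty. Near-linear memory and $O(\log(1/\varepsilon))$ passes suffice if the stream can be reversed, or if walks are not discounted (Proposition 1). With a single chronological pass, a small constant error already requires $\Omega(\min\{\sqrt{nm},n^2\})$ bits (Proposition 3). Finally, the difficulty remains if one adopts the update rule as the definition and asks which nodes a given node owes its score to: approximating these contributions again requires $pS=\Omega(\Lambda)$ (Proposition 5).

## 2 Models

### 2.1 Temporal PageRank

A temporal network consists of $n$ nodes and a sequence of at most $m$ interactions $(u_t,v_t)$, with $u_t\ne v_t$. Time-stamps are distinct, and we identify them with the positions $t$.

A *temporal walk* $z$ of length $k$ is a sequence of interactions at times $t_1<\dots<t_k$ with $v_{t_i}=u_{t_{i+1}}$. Its *delay* is the number of outgoing interactions that it lets go by at intermediate nodes:
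$$\Delta(z)=\sum_{i<k}\bigl|\{t:\ t_i<t<t_{i+1},\ u_t=v_{t_i}\}\bigr|\le m .$$
Let $W_k(v,u)$ be the sum of $\beta^{\Delta(z)}$ over the walks of length $k$ from $v$ to $u$, with $W_0$ the identity matrix. Let $Z_k(v)=\sum_uW_k(v,u)$. The *temporal PageRank* vector at the end of the stream is
$$r=\sum_{k\ge0}(1-\alpha)\alpha^k\,r_k,\qquad r_k(u)=\sum_{v:\,Z_k(v)>0}\frac{W_k(v,u)}{Z_k(v)}. \tag{1}$$
This is the definition in Eqs. (2)–(3) of [18]. The weights there have an extra factor that depends only on $k$ and cancels. The value $\beta=1$ gives unweighted walk counts. Note that $(1-\alpha)n\le\|r\|_1\le n$.

### 2.2 Stream Processing

An algorithm knows $n$, $m$ and $\varepsilon$. It reads the stream $p$ times, keeps at most $S$ bits between interactions, and computes its output from its final state. Passes are chronological unless stated otherwise. The algorithm is an *$\varepsilon$-approximation* if, on every stream, its output satisfies $\|\hat r-r\|_1\le\varepsilon n$ with probability at least $2/3$. Our lower bounds allow unlimited computation and free access to a random string.

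Asking for $r/\|r\|_1$ with error $\varepsilon$ is equivalent up to constant factors. To recover the scale from a normalized answer, add $n$ isolated nodes, whose scores are known to be $1-\alpha$.

Throughout, $\alpha,\beta\in(0,1)$ are fixed, $m\ge n$, and $\varepsilon\le1/2$. Constants may depend on $\alpha$ and $\beta$, and $\tilde O$ hides factors polylogarithmic in $m/\varepsilon$.

For $\beta<1$, our algorithms form sums, products and quotients of nonnegative numbers, and the logarithms of the nonzero ones are polynomially bounded in $m/\varepsilon$. There is no cancellation. Floating-point numbers of $O(\log(m/\varepsilon))$ bits therefore keep all values and sampling probabilities within any prescribed inverse-polynomial relative error, and we ignore rounding.

## 3 Algorithms

### 3.1 Computing the Normalization

Let $K=\lceil\log_\alpha(\varepsilon/2)\rceil$. Walks longer than $K$ contribute at most $\varepsilon n/2$ to (1). It suffices to approximate each $r_k$ with $1\le k\le K$ within $\varepsilon n/2$, and these lengths can be handled in parallel.

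Fix $k$ and write $Z=Z_k$. A *state* is a pair $(u,j)$, where $u$ is a node and $j\in\{0,\dots,k\}$ is its *level*. Algorithm 1 propagates start weights $h\ge0$ through the states.

```
Algorithm 1. forward pass
1  F(u,0) = h(u) for all u; all other entries of F are 0
2  foreach interaction (u,v) do
3      F(v,j+1) = F(v,j+1) + F(u,j)    for 0 ≤ j < k
4      F(u,j)   = β F(u,j)             for 0 < j < k
```

At the end, $F(u,k)=\sum_vh(v)W_k(v,u)$. Given positive estimates $\hat Z$ of the nonzero values of $Z$, a pass with $h=1/\hat Z$ thus returns $r_k$ with $\ell_1$ error at most
$$\sum_{v:\,Z(v)>0}\bigl|Z(v)/\hat Z(v)-1\bigr|. \tag{2}$$

**Proposition 1.** *There are deterministic $\varepsilon$-approximations that use*

*(a) one backward pass, one forward pass and $\tilde O(n)$ bits;*

*(b) $p$ forward passes and $\tilde O(n^2/p)$ bits, for any $1\le p\le n$;*

*(c) $K+1$ forward passes and $\tilde O(\sqrt{nm})$ bits;*

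*(d) $K+1$ forward passes and $\tilde O(n)$ bits, in the unweighted case $\beta=1$.*

*Proof.* (a) Write the update at time $t$ as $F\leftarrow FM_t$, and let $\mathbf 1_k$ be the indicator vector of level $k$. Then $Z$ is the level-0 part of $M_1M_2\cdots\mathbf 1_k$. A backward pass evaluates this product from the right.

(b) In each pass, run Algorithm 1 for $\lceil n/p\rceil$ different unit vectors $h$. Normalize the nonzero results and add them to a running total.

(c) Cut the stream into $O(\sqrt{m/n})$ segments of length $O(\sqrt{nm})$. Let $B_i$ be the product of the matrices after the $i$-th cut, applied to $\mathbf 1_k$. Then $B_{i-1}=D_iB_i+E_iB_i$, where $D_i$ is diagonal and $E_i$ links each state only to states of higher level. All level-$k$ entries of $B_i$ equal 1.

Suppose that the entries above level $j$ are known at all cuts. One pass, buffering one segment at a time, computes every $D_i$ and the level-$j$ entries of every $E_iB_i$. The recurrence then gives level $j$ at all cuts without further access to the stream. After $k$ passes we know $Z$.

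(d) Let $Z_j^t(u)$ count the walks of length $j$ from $u$ that start after time $t$. Then $Z_0^t=1$ and
$$Z_j^t(u)=Z_j^{t-1}(u)-[u=u_t]\,Z_{j-1}^t(v_t).$$
Given $Z_1,\dots,Z_{j-1}$, a pass maintains $Z_i^t$ for all $i<j$ and accumulates $Z_j(u)=\sum_{t:u_t=u}Z_{j-1}^t(v_t)$. These are integers of $O(K\log m)$ bits. ∎

### 3.2 Estimating the Normalization

We now reach memory $\tilde O(n/\varepsilon)$. Merge the states of level $k$ into one state $\top$. Given $h$, a forward pass computes
$$\Phi=F(\top)=\sum_vh(v)Z(v).$$
We assume that some walk of length $k$ exists, which one pass can check. Let $\mathcal W$ be the distribution that gives a walk $z$ of length $k$ from $v$ probability $h(v)\beta^{\Delta(z)}/\Phi$. The start of such a walk has distribution
$$P(v)=h(v)Z(v)/\Phi .$$
We say that a walk *enters* a state of level $j$ at the time of its $j$-th interaction.

At any moment, the value $F(\sigma)$ of a state of positive level is a sum of terms, one for each interaction that has added to it. Line 4 does not change their shares. So a walk from $\mathcal W$ can be generated backward. Start at $\top$ at the end of the stream. Choose an interaction according to its share of the current state, move to its tail state at the time of that interaction, and repeat. The probabilities telescope to $h(v)\beta^{\Delta(z)}/\Phi$.

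One backward step can be made in a forward pass by reservoir sampling. Up to the required time, whenever an amount $f>0$ is added to $F(\sigma)$, replace the stored interaction with probability $f/(f+F(\sigma))$. Hence $R$ independent walks can be sampled in $k$ passes with $\tilde O(R+n)$ bits.

The values $Z(v)$ may differ by factors exponential in $m$, so sampling with uniform $h$ can miss almost every start. We first balance the starts.

**Lemma 1.** *With $\tilde O(1)$ passes and $\tilde O(n)$ bits one can find, with probability at least $1-1/(6K)$, all nodes with $Z(v)>0$, and for each of them a number $U(v)\in[Z(v),4Z(v)]$.*

*Proof.* Suppose that we have positive numbers $U(v)\ge Z(v)$. Take $h=1/U$, so that $\Phi\le n$ and $\theta(v):=Z(v)/U(v)=\Phi P(v)\le1$. In one *round*, sample $R$ walks, and estimate $\theta(v)$ by $\Phi/R$ times the number that start at $v$. Each sample contributes at most $n/R$. By the Chernoff bound, an estimate errs by more than $1/8$ with probability at most $2e^{-\Omega(R/n)}$. With $R=\tilde O(n)$ we may assume that this never happens in the rounds below.

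At the end of a round, halve $U(v)$ if its estimate is at most $3/8$. This happens whenever $\theta(v)\le1/4$, and only if $\theta(v)\le1/2$. A *phase* of $\lceil\log_2(16m^k)\rceil$ rounds therefore turns $Z(v)\le U(v)\le16m^kZ(v)$ into $Z(v)\le U(v)\le4Z(v)$.

Run one phase for each of the transition parameters $\beta^{2^{-\ell}},\dots,\beta^{1/2},\beta$, where $\ell=O(\log m)$ is chosen so that $\beta^{m2^{-\ell}}\ge1/2$. For the first parameter, $Z(v)\in\{0\}\cup[1/2,m^k]$, and we start from $U=m^k$. After this phase, $U(v)\le1/16$ exactly when $Z(v)=0$. These nodes get $h(v)=0$ from then on.

Passing to the next parameter squares the weight of every walk. There are at most $m^k$ walks, so the new total lies in $[Z(v)^2/m^k,Z(v)^2]$. Thus $U^2$ is a valid starting point for the next phase. ∎

Estimating $P$ within $\varepsilon$ from independent samples takes about $n/\varepsilon^2$ walks in the worst case. The next lemma stores only about $n/\varepsilon$ walks, and uses them to decide where a simulation should keep its intermediate results.

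**Lemma 2.** *Given $h$ and a positive integer $q=\tilde O(1/\varepsilon)$, one can compute, with $O(k)$ passes and $\tilde O(nq)$ bits, a vector $\tilde P$ such that $\mathbb E\|\tilde P-P\|_1\le\sqrt{2k}/q$.*

*Proof.* **Checkpoints.** Sample $nq$ *pilot* walks from $\mathcal W$. Call $(\sigma,t)$ a *checkpoint* if a pilot enters $\sigma$ at time $t$. Add a checkpoint at time 0 for each state of level 0, and a final checkpoint for $\top$ after the stream ends. The checkpoints of a state divide the remaining times into intervals, which we call its *gaps*.

Consider two further independent walks from $\mathcal W$. For each level $j\ge1$,
$$\Pr[\text{both enter the same state of level } j\text{ in the same gap}]\le\frac2{nq}, \tag{3}$$
where the probability includes the choice of pilots. To see this, sort the $nq+2$ walks by their state at level $j$ and then by entry time, breaking ties at random. The event implies that the two walks are adjacent. By exchangeability, this has probability $2/(nq+2)$.

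**Runs.** A *run* is a forward pass with the following additions. Split $F(\sigma)=F_{\rm old}(\sigma)+F_{\rm new}(\sigma)$, where $F_{\rm new}$ consists of the terms added during the current gap. At level 0 everything is old. Each state of positive level has $q$ *slots*, each of which holds the name of a checkpoint. To *read* $\sigma$ is to return its latest checkpoint with probability $F_{\rm old}(\sigma)/F(\sigma)$, and otherwise the content of a uniformly random slot.

Suppose that an interaction at time $t$ is about to add $f=F(\tau)>0$ from a state $\tau$ to a state $\sigma$.

- If $(\sigma,t)$ is not a checkpoint, each slot of $\sigma$ is independently overwritten, with probability $f/(f+F_{\rm new}(\sigma))$, by an independent read of $\tau$. In particular, the first addition in a gap overwrites every slot.
- If $c=(\sigma,t)$ is a checkpoint, let $\Gamma(c,\cdot)$ be the distribution, given the current slots, of the following outcome: read $\tau$ with probability $f/(f+F(\sigma))$, and otherwise read $\sigma$. After the addition, all of $F(\sigma)$ is old.

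At the final checkpoint, $\Gamma(c,\cdot)$ is the distribution of a read of $\top$. We take the rows of $\Gamma$ at different levels from independent runs. Every transition goes to an earlier checkpoint, so the Markov chain $\Gamma$ started at the final checkpoint ends at level 0. Let $\tilde P$ be the distribution of the node at which it ends.

**Computation.** We never store all of $\Gamma$. The only transition within a level goes to the previous checkpoint of the same state. Its probability does not depend on the slots, and a preliminary pass records it for every checkpoint.

Now treat the levels $j=k,\dots,1$ in turn. Suppose that we know the probability of arriving at each checkpoint of level $j$ from a higher level, or of starting there. The recorded transitions give the probability of visiting each of these checkpoints. One run then generates their rows, one at a time, and passes the visiting probabilities on to the lower levels. Altogether we store $O(knq)$ numbers and names.

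**Mean.** Fix the pilots. A *tracer* follows $\Gamma$, using its own coins for the choices that define each row. When it reads a slot, we unfold its path: we go to the interaction that last overwrote the slot, and continue with the read made at that time.

A *cell* consists of a run, a gap of a state, and a slot index. Its coins are the overwrite decisions and the choices within the reads made for that slot in that gap. Distinct cells have independent coins, whose distributions do not depend on the contents of any slot.

A slot always leads to a lower level, so a tracer inspects at most one cell per level and always meets fresh coins. At each state it therefore selects an interaction according to its share of $F$. New terms are selected by the reservoir in a slot, and old terms by moving back through the checkpoints. Hence the unfolded path has distribution $\mathcal W$, and $\mathbb E\tilde P=P$. Moreover, a tracer inspects a cell only if its walk enters that state in that gap. The slot indices are uniform and independent of the walk.

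**Variance.** Two tracers that use the same runs and independent coins of their own end at the same node with probability $\mathbb E\|\tilde P\|_2^2$. Modify this experiment by giving the second tracer fresh copies of the cells inspected by the first. The tracers are now independent given the pilots, and end at the same node with probability $\|P\|_2^2$.

The two experiments agree unless, in the modified one, both tracers inspect the same cell. This requires a common gap and equal slot indices at some level. By (3), its probability, averaged over the pilots, is at most $2k/(nq^2)$. Thus
$$\mathbb E\|\tilde P-P\|_2^2=\mathbb E\|\tilde P\|_2^2-\|P\|_2^2\le\frac{2k}{nq^2},$$
and the Cauchy–Schwarz inequality completes the proof. ∎

**Proposition 2.** *There is an $\varepsilon$-approximation with $\tilde O(1)$ forward passes and $\tilde O(\Lambda)$ bits.*

*Proof.* By Proposition 1(b,c), it remains to achieve $\tilde O(n/\varepsilon)$ bits. For each $k$, apply Lemma 1. Set $h=1/U$ on the nodes with $Z(v)>0$, and $h=0$ elsewhere. On these nodes $\theta=\Phi P$ lies in $[1/4,1]$.

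Apply Lemma 2, let $\tilde\theta$ be $\Phi\tilde P$ clipped to $[1/4,1]$, and put $\hat Z=\tilde\theta U$. Since $\Phi\le n$, the error (2) is at most $4n\|\tilde P-P\|_1$. By Markov's inequality, a suitable $q=O(K^{3/2}/\varepsilon)$ makes it at most $\varepsilon n/2$, except with probability $1/(6K)$. A union bound over $k$ finishes the proof. ∎

## 4 Lower Bounds

Both constructions encode their input in walks of length three. We write $\kappa=(1-\alpha)\alpha^3$ and $\kappa_0=(1-\alpha)(1+\alpha+\alpha^2)$. Each construction has a sink $o$, and a node delays the walks waiting at it by sending interactions to $o$.

Given a positive integer $d\le n/14$, let $N$ be the largest multiple of $d$ that is at most $n/14$. Then $N\ge n/28$. Information is measured in bits.

### 4.1 One Pass

**Proposition 3.** *There is a constant $\varepsilon_0>0$ such that, for sufficiently large $n$ and $m/n$, every one-pass $\varepsilon_0$-approximation uses $\Omega(\min\{\sqrt{nm},n^2\})$ bits.*

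*Proof.* Choose an integer $L$ with $\sum_{i\in\mathbb Z\setminus\{0\}}\beta^{Li^2}\le1/100$. We use $N/d$ copies of the following network. It has *sources* $v\in[d]$ and *relays* $(w,s)\in[2d]\times\{0,1\}$. Each relay has a private first and second successor. Including $o$, there are $13N+1\le n$ nodes.

Alice holds independent uniform bits $X_{v,j}$, for $v,j\in[d]$, in every copy. For $j=d,\dots,1$ she lets each source $v$ send an interaction to the relay $(v+j,X_{v,j})$, and then lets each relay send $L(2j-1)$ interactions to $o$. She gives the state of the algorithm to Bob.

Bob holds $J\in[d]$. He lets each relay $(w,s)$ send $2LJ(2d-w)$ interactions to $o$ and then one to its first successor, which sends one to the second successor. The whole stream has length $O(Nd^2)$.

A source $v$ has one walk of length three for each $j$, with delay
$$Lj^2+2LJ(2d-v-j)=L(j-J)^2+\bigl(2LJ(2d-v)-LJ^2\bigr).$$
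The last term does not depend on $j$, so the walk with $j=J$ has at least $0.99$ of the weight.

The second successor of $(w,s)$ has score $\kappa_0+\kappa\mu(w,s)$, where $\mu(w,s)$ is the sum of the shares of the length-three walks through $(w,s)$. The vector $\mu$ is within $0.02N$, in $\ell_1$, of the indicator vector of the $N$ relays $(v+J,X_{v,J})$. For small $\varepsilon_0$, a successful output gives this indicator vector within $N/10$.

Bob guesses $X_{v,J}$ by comparing the estimates for $(v+J,0)$ and $(v+J,1)$. Each wrong guess accounts for error at least 1. So, averaged over all $Nd$ bits, he errs with probability at most $1/3+(2/3)/10=0.4$. Fano's inequality and the concavity of the binary entropy $H$ give $S\ge Nd\,(1-H(0.4))$. Take $d$ to be a small constant times $\min\{\sqrt{m/n},n\}$, rounded down. ∎

### 4.2 Sums of Inner Products

A second pass defeats the construction above, because Bob's input is short enough to remember. For many passes, we alternate matrices with vectors. Each matrix is too large to carry until its vector arrives, and the vectors together are too large to carry into the next pass.

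We need an inequality on inner products. For transcripts of protocols, it is the second-order form of an inequality of Hadar et al. [11]. We give a direct proof.

**Lemma 3.** *Let $X,Y$ be independent and uniform on $\{\pm1\}^d$. Let $\Pi$ be a finite random variable such that $X$ and $Y$ remain independent given $\Pi$. Then*
$$\mathbb E\,\langle\mathbb E[X\mid\Pi],Y\rangle^2\le2I(X;\Pi)+2I(Y;\Pi).$$

*Proof.* Condition on a value of $\Pi$, write $\mathbb E'$ for the conditional expectation, and let $\mu=\mathbb E'X$. Reveal the two vectors in opposite orders:
$$\xi_i=X_i-\mathbb E'[X_i\mid X_{<i}],\qquad \eta_i=Y_i-\mathbb E'[Y_i\mid Y_{>i}].$$
Put $a_i=\mathbb E'(X_i-\xi_i)^2$ and $b_i=\mathbb E'(Y_i-\eta_i)^2$. The $\xi_i$ are centered and orthogonal, and $\mathbb E'\xi_i^2=\mathbb E'X_i\xi_i=1-a_i$. The same holds for $\eta_i$, $Y_i$ and $b_i$. Also, $\mathbb E'X_i\xi_j=0$ for $i<j$, and $\mathbb E'Y_i\eta_j=0$ for $i>j$. Conditional independence gives
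$$\mathbb E'\bigl[\langle X-\mu,Y\rangle\langle\xi,\eta\rangle\bigr]=\sum_{i,j}\mathbb E'[X_i\xi_j]\,\mathbb E'[Y_i\eta_j]=\sum_i(1-a_i)(1-b_i)=\mathbb E'\langle\xi,\eta\rangle^2 .$$
By Cauchy–Schwarz, $\mathbb E'\langle X-\mu,Y\rangle^2\ge\mathbb E'\langle\xi,\eta\rangle^2\ge d-\sum_i(a_i+b_i)$. On the other hand,
$$\mathbb E'\langle X,Y\rangle^2=\mathbb E'\langle X-\mu,Y\rangle^2+\mathbb E'\langle\mu,Y\rangle^2,$$
and the left side averages to $d$ over $\Pi$. Hence $\mathbb E\langle\mu,Y\rangle^2\le\mathbb E\sum_i(a_i+b_i)$.

A random sign with mean $x$ has entropy at most $1-x^2/2$. The chain rule therefore gives $\mathbb E\sum_ia_i\le2I(X;\Pi)$, and likewise $\mathbb E\sum_ib_i\le2I(Y;\Pi)$. ∎

Divide $[N]$ into groups of size $d$, and let $\gamma(v)$ be the group of $v$. The input of the *sum problem* consists of $d$ *epochs*, presented in the order $A^1,b^1,\dots,A^d,b^d$. The block $A^e$ contains a vector $A^e_v\in\{\pm1\}^d$ for each $v\in[N]$. The block $b^e$ contains a vector $b^e_\gamma\in\{\pm1\}^d$ for each group. The goal is to estimate
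$$y_v=\sum_{e=1}^dy_v^e,\qquad y_v^e=\langle A_v^e,b^e_{\gamma(v)}\rangle .$$

**Lemma 4.** *Suppose that a $p$-pass algorithm keeps $S$ bits between blocks and, on every input, outputs $\hat y$ with $\|\hat y-y\|_1\le Nd/20$ with probability at least $2/3$. Then $pS\ge Nd/1350$.*

*Proof.* Let $\chi\in\{\pm1\}^N$ be the sign vector of $\hat y$. On success, $\langle\chi,y\rangle\ge\|y\|_1-Nd/10$, and in any case $\langle\chi,y\rangle\ge-\|y\|_1$. For each input, its expectation is thus at least $\|y\|_1/3-Nd/10$.

Take a uniform input. Each $y_v$ is a sum of $d^2$ independent signs, so $\mathbb Ey_v^2=d^2$ and $\mathbb Ey_v^4\le3d^4$. Hölder's inequality gives $\mathbb E|y_v|\ge d/2$. We can therefore fix the coins of the algorithm so that
$$\mathbb E\langle\chi,y\rangle\ge Nd/15. \tag{4}$$

Let $C^e$ list the $p$ memory states, one per pass, just before $A^e$. Let $\bar C^e$ list those just after $A^e$, and let $Q=C^{d+1}$ list those at the ends of the passes. Put $T=(C^1,\dots,C^{d+1})$, which determines the output.

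A given feasible value of $T$ occurs exactly when, for every $e$, epoch $e$ takes $C^e$ to $C^{e+1}$. Consequently, the epochs are independent given $T$, and $\mathbb E[y_v^e\mid T]$ depends only on $(C^e,C^{e+1})$. For $e\ne f$, conditional independence gives
$$\mathbb E\bigl[\mathbb E[y_v^e\mid T]\,\mathbb E[y_v^f\mid T]\bigr]=\mathbb E[y_v^ey_v^f]=0.$$
It follows that
$$\mathbb E\bigl(\mathbb E[y_v\mid T]\bigr)^2=\sum_e\mathbb E\bigl(\mathbb E[y_v^e\mid C^e,C^{e+1}]\bigr)^2. \tag{5}$$

Let $G^e$ be the input before epoch $e$, and let $\Pi^e=(G^e,Q,\bar C^e)$. The pair $(G^e,Q)$ determines $C^e$. Given $G^e$, prescribing $Q$ and $\bar C^e$ imposes two separate conditions: $A^e$ must take $C^e$ to $\bar C^e$, and the rest of the input must take $\bar C^e$ to $Q$. Hence $A^e$ and $b^e$ are independent given $\Pi^e$.

The pair $(\Pi^e,b^e)$ determines $(C^e,C^{e+1})$. By Jensen's inequality and Lemma 3, the $e$-th term of (5) is at most
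$$\mathbb E\bigl(\mathbb E[y_v^e\mid\Pi^e,b^e]\bigr)^2=\mathbb E\,\langle\mathbb E[A_v^e\mid\Pi^e],b^e_{\gamma(v)}\rangle^2\le2I(A_v^e;\Pi^e)+2I(b^e_{\gamma(v)};\Pi^e).$$

The vectors in $A^e$ are independent of one another and of $G^e$. So for every $e$,
$$\sum_vI(A_v^e;\Pi^e)\le I(A^e;Q,\bar C^e\mid G^e)\le2pS .$$
The triple $(G^e,A^e,Q)$ determines $\Pi^e$. Independence and the chain rule give
$$\sum_e\sum_\gamma I(b_\gamma^e;\Pi^e)\le\sum_eI(b^e;Q\mid G^e,A^e)\le pS .$$
There are $d$ epochs, and each group has $d$ members. Summing (5) over $v$ therefore yields
$$\sum_v\mathbb E\bigl(\mathbb E[y_v\mid T]\bigr)^2\le6dpS .$$
By Cauchy–Schwarz, $\mathbb E\langle\chi,y\rangle=\mathbb E\langle\chi,\mathbb E[y\mid T]\rangle\le\sqrt{6NdpS}$. Comparing with (4) proves the lemma. ∎

### 4.3 Many Passes

**Proposition 4.** *Fix $\alpha,\beta\in(0,1)$. For sufficiently large $n$ and $m/n$ and sufficiently small $\varepsilon$, every $\varepsilon$-approximation with $p$ forward passes and $S$ bits satisfies*
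$$pS=\Omega\bigl(\min\{n/\varepsilon,\ \sqrt{nm},\ n^2\}\bigr).$$

*Proof.* Let $d=\lfloor c\Lambda/n\rfloor$ for a small constant $c$. By the hypotheses, we may assume that $d$ exceeds any given constant.

The network has $N$ sources $v$, each with three private nodes $v',v'',v'''$. It has a relay $(\gamma,i,s)$ for every group $\gamma$, index $i\in[d]$ and sign $s$. There are three more nodes $x,x',o$, for a total of $6N+3\le n$. An input of the sum problem becomes the following stream.

1. For each source, emit $d^2$ copies of $(v,v')$, then $(v',v'')$, then $(v'',v''')$.
2. For $e=1,\dots,d$, emit two blocks.
   - For all $v$ and $i$, source $v$ sends an interaction to the relay $(\gamma(v),i,A^e_{v,i})$.
   - Each relay $(\gamma,i,s)$ sends $d$ interactions. The first goes to $x$ if $s=b^e_{\gamma,i}$, and to $o$ otherwise. The rest go to $o$.
3. Emit $(x,x')$.

The length is $4Nd^2+2N+1\le m$. The first and last parts are fixed, and each block of the stream depends only on the corresponding block of the input. An algorithm for the stream is therefore an algorithm on the input, with the same $p$ and $S$.

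Consider the walks of length three from a source $v$. There are $d^2$ walks to $v'''$, each of delay zero. Every other walk passes through a relay and $x$. If it enters the relay in epoch $e$ and leaves in epoch $f$, its delay is $(f-e)d$. The walks with $f=e$ correspond to the agreements $A^e_{v,i}=b^e_{\gamma(v),i}$, of which there are $(d^2+y_v)/2$. Hence
$$Z_3(v)=d^2+\frac{d^2+y_v}2+\lambda_v,\qquad0\le\lambda_v\le\frac{d^2\beta^d}{1-\beta^d}\le1, \tag{6}$$
and
$$r(v''')=\kappa_0+\kappa\,\frac{d^2}{Z_3(v)} .$$

The ratio $d^2/Z_3(v)$ lies in $[1/3,1]$. Estimate it from $\hat r(v''')$, clip the estimate to this interval, and invert it to obtain $\hat Z(v)$. Put $\hat y_v=2\hat Z(v)-3d^2$. Inversion is 9-Lipschitz on $[1/3,1]$, so a successful output gives
$$\|\hat y-y\|_1\le18d^2\varepsilon n/\kappa+2N\le Nd/20 .$$
The last step uses $d\varepsilon\le c$ and $n\le28N$, with $c$ small and $d\ge80$. Lemma 4 gives $pS=\Omega(Nd)=\Omega(\Lambda)$. ∎

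For $m=n^3$ and $\varepsilon=1/n$, Propositions 1(b) and 4 show that the optimal memory is $n^2/p$, up to polylogarithmic factors, for every $1\le p\le n$.

The discussion in [18] also suggests weighting the starting nodes by out-degree. Both lower bounds hold for this variant, with the weights scaled to sum to $n$. In Proposition 4 the out-degrees are fixed, and each source has weight $\Omega(1)$. In Proposition 3 Bob knows the out-degrees, and it suffices to give each source $d^2$ extra interactions to $o$.

We turn finally to the update rule of [18]. It maintains counts $\rho$ and active masses $s$, initially zero. On an interaction $(u,v)$ it first *injects* $1-\alpha$ into both $\rho(u)$ and $s(u)$, and then sets
$$\rho(v)\leftarrow\rho(v)+\alpha s(u),\qquad s(v)\leftarrow s(v)+\alpha(1-\beta)s(u),\qquad s(u)\leftarrow\beta s(u).$$
By linearity, $\rho(x)=\sum_v\rho_v(x)$, where the *contribution* $\rho_v(x)$ is obtained by keeping only the injections at $v$. The total is easy to compute, but its decomposition is not.

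**Proposition 5.** *Under the hypotheses of Proposition 4, estimating $(\rho_v(x))_v$ within $\ell_1$ error $\varepsilon\rho(x)$ with probability at least $2/3$ requires $pS=\Omega(\Lambda)$, even if the node $x$ is given in advance.*

*Proof.* Use the same stream. The $i$-th interaction of a source deposits active mass $\alpha(1-\alpha)(1-\beta^i)$ at its head, and $i>d^2$ whenever the head is a relay. A deposit shrinks by a factor $\beta$ after each outgoing interaction of the relay. Each interaction to $x$ credits $x$ with $\alpha$ times the current value of the deposit. The count that gave (6) now gives, for large $d$,
$$\rho_v(x)=\alpha^2(1-\alpha)\Bigl(\frac{d^2+y_v}2+\lambda'_v\Bigr),\qquad|\lambda_v'|\le1 .$$

The active mass that a relay holds from its own injections never exceeds $(1-\alpha)/(1-\beta)$. There are $Nd$ interactions into $x$, so the nodes other than the sources contribute $O(Nd)$. Thus $\rho(x)=O(Nd^2)$, and a successful output gives $y$ within $O(\varepsilon Nd^2)+2N\le Nd/20$ for small $c$. Apply Lemma 4. ∎

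## 5 Related Work

Streaming algorithms for static PageRank were studied by Das Sarma et al. [7]. For sampling a walk of length $L$ in a directed graph, Jin [13] determined the one-pass memory, and Chen et al. [6] proved a bound of $\tilde\Omega(nL^{1/p})$ for a constant number $p$ of passes. Kallaugher et al. [14] proved an $\Omega(n)$ bound for the PageRank of a node set in one randomly ordered pass over a directed graph. With fixed damping, power iteration gives $pS=\tilde O(n)$ for static PageRank, so Proposition 4 has no static counterpart.

Among temporal centralities, the distinction between incoming and outgoing walks appears in the receive and broadcast scores of Grindrod et al. [10]. Béres et al. [1] maintain a score based on incoming walks online. Oettershagen et al. [16] count incoming walks in a forward pass and outgoing walks in a backward pass, which is also the idea of Proposition 1(a). We know of no earlier multi-pass lower bound for the measure (1).

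The closest work in method concerns the recognition of well-parenthesized strings. Magniez et al. [15], Chakrabarti et al. [4], and Jain and Nayak [12] showed that strings of length $m$ need $pS=\Omega(\sqrt m)$ with forward passes, but only polylogarithmic memory with passes in both directions. Lemma 4 follows their idea of charging one side of every epoch to the states at the ends of the passes. Their arguments treat a disjunction of exact tests. Ours treats $\Theta(n)$ approximate sums, in which every epoch adds noise to the others.

The hardness of estimating one inner product is the Gap-Hamming theorem of Chakrabarti and Regev [5]. Hadar et al. [11] gave an information-theoretic proof, using the inequality behind Lemma 3. Conditional variance is also used to measure progress by Braverman et al. [3] and by Sawettamalya and Yu [19].

Our algorithms draw on several known ideas. Proposition 1(c) is a form of checkpointing, familiar from automatic differentiation [9] and probabilistic inference [2]. Sampling a path backward from forward weights is standard in smoothing [8], and online variants reuse a small number of backward draws [17]. Lemma 1 uses a cooling schedule, as in the estimation of partition functions [20]. Lemma 2 is related to the stitching of short walks in [7]. Its additional ingredient is the placement of checkpoints by pilot walks, which gives the linear dependence on $1/\varepsilon$.

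## 6 Concluding Remarks

For fixed $\alpha,\beta\in(0,1)$, we determined the least product of passes and memory needed to approximate temporal PageRank from a chronological stream, up to polylogarithmic factors. The normalization in the definition cannot be added to the one-pass rule while keeping its cost. This does not bear on the convergence analysis or the experiments of [18], which concern the counts produced by the rule itself.

Our upper and lower bounds match for every number of passes up to $n$ when $\Lambda=n^2$. In the other two regimes, we attain the optimal product with polylogarithmically many passes. It remains open whether the same product can be attained there with near-linear memory.

## References

1. Béres, F., Pálovics, R., Oláh, A., Benczúr, A.A.: Temporal walk based centrality metric for graph streams. Appl. Netw. Sci. 3 (2018)
2. Binder, J., Murphy, K., Russell, S.: Space-efficient inference in dynamic probabilistic networks. In: IJCAI (1997)
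3. Braverman, M., Garg, S., Woodruff, D.P.: The coin problem with applications to data streams. In: FOCS (2020)
4. Chakrabarti, A., Cormode, G., Kondapally, R., McGregor, A.: Information cost tradeoffs for augmented index and streaming language recognition. In: FOCS (2010)
5. Chakrabarti, A., Regev, O.: An optimal lower bound on the communication complexity of Gap-Hamming-Distance. In: STOC (2011)
6. Chen, L., Kol, G., Paramonov, D., Saxena, R.R., Song, Z., Yu, H.: Near-optimal two-pass streaming algorithm for sampling random walks over directed graphs. In: ICALP (2021)
7. Das Sarma, A., Gollapudi, S., Panigrahy, R.: Estimating PageRank on graph streams. J. ACM 58(3) (2011)
8. Godsill, S.J., Doucet, A., West, M.: Monte Carlo smoothing for nonlinear time series. J. Am. Stat. Assoc. 99 (2004)
9. Griewank, A.: Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. Optim. Methods Softw. 1 (1992)
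10. Grindrod, P., Parsons, M.C., Higham, D.J., Estrada, E.: Communicability across evolving networks. Phys. Rev. E 83 (2011)
11. Hadar, U., Liu, J., Polyanskiy, Y., Shayevitz, O.: Communication complexity of estimating correlations. In: STOC (2019)
12. Jain, R., Nayak, A.: The space complexity of recognizing well-parenthesized expressions in the streaming model: the index function revisited. IEEE Trans. Inf. Theory 60 (2014)
13. Jin, C.: Simulating random walks on graphs in the streaming model. In: ITCS (2019)
14. Kallaugher, J., Kapralov, M., Price, E.: Simulating random walks in random streams. In: SODA (2022)
15. Magniez, F., Mathieu, C., Nayak, A.: Recognizing well-parenthesized expressions in the streaming model. In: STOC (2010)
16. Oettershagen, L., Mutzel, P., Kriege, N.M.: Temporal walk centrality: ranking nodes in evolving networks. In: WWW (2022)
17. Olsson, J., Westerborn, J.: Efficient particle-based online smoothing in general hidden Markov models: the PaRIS algorithm. Bernoulli 23 (2017)
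18. Rozenshtein, P., Gionis, A.: Temporal PageRank. In: ECML PKDD, pp. 674–689 (2016)
19. Sawettamalya, P., Yu, H.: Gap-majority lemmas in communication complexity. arXiv:2607.07396 (2026)
20. Štefankovič, D., Vempala, S., Vigoda, E.: Adaptive simulated annealing: a near-optimal connection between sampling and counting. J. ACM 56(3) (2009)
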